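# A short proof of the dynamical equations for shallow, non-linear autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow autoencoders are a basic model of feature learning without labels. Refinetti and Goldt (2022) described their training by online stochastic gradient descent (SGD) through a closed set of differential equations. They derived these equations heuristically and conjectured that they are exact for high-dimensional inputs. Here we give a short, self-contained proof, with an error of order $D^{-1/2}$ in the input dimension $D$. After a change of units, the total SGD noise is so small that the whole weight matrix follows the population gradient flow. One Gaussian integration by parts shows both that this flow is stable and that it yields the equations. The proof covers linear, sigmoidal and ReLU networks, weight decay, arbitrary input spectra of bounded mean, and the separation of the spectrum into bulk and outliers.

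## 1. Introduction

An autoencoder learns features by passing its input through a narrow hidden layer and trying to recover it on the other side. With a single hidden layer, its error is bounded below by that of principal component analysis (Bourlard & Kamp, 1988; Baldi & Hornik, 1989). To describe how the error evolves during training, Refinetti & Goldt (2022), henceforth RG, extended the order-parameter method of Saad & Solla (1995) to non-linear autoencoders with correlated Gaussian inputs. Their main result is a set of equations of motion for the overlaps of the weights, resolved along the spectrum of the input covariance. Cui et al. (2025) later derived related equations for denoising autoencoders.

Why should these equations be exact? RG left this as a conjecture, and we know of no earlier proof. They suggested adapting the arguments of Goldt et al. (2019) and Veiga et al. (2022), which treat the order parameters as a stochastic process and show that it concentrates. Ichikawa & Hukushima (2023) proved a limit of this kind for linear variational autoencoders. General theorems are due to Ben Arous et al. (2022), who use a martingale problem for finitely many statistics, and to Collins-Woodfin et al. (2023), who handle general covariances with resolvents.

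An older and more elementary method compares the weights themselves with an averaged flow (Kurtz, 1970; Ljung, 1977). We use it in the form presented by Darling & Norris (2008), which combines a stopping time with the inequalities of Doob and Grönwall. Such comparisons are standard for wide networks (Mei et al., 2019), including autoencoders (Nguyen, 2021; Das et al., 2026). Tsiolis et al. (2026) give a recent transfer from gradient flow to SGD in logistic regression. Mendes et al. (2026) analyse the gradient flow of an autoencoder on a different spiked model and leave the transfer to SGD open.

In the scaling of Saad and Solla, the elementary method fails because the noise accumulated by the weights is of order one. Gradient flow is recovered only at smaller learning rates (Veiga et al., 2022; Ben Arous et al., 2022; Arnaboldi et al., 2023). Our starting point is that the scaling of RG already lies in this simpler regime.

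After fixing the model in Section 2, we make the following contributions:

1. We prove that the equations of RG have a unique solution and that SGD follows it up to an error $O(D^{-1/2})$. One argument covers both the full equations and their bulk–outlier form (Section 3.1).
2. We show that, from a standard random initialisation, the result holds on every finite time interval for non-smooth activations such as ReLU (Section 3.2).
3. We deduce convergence to a finite system in which $D$ no longer appears (Section 3.3).

## 2. Setup

**Architecture.** The autoencoder has a fixed number $K$ of hidden neurons, with encoder and decoder weights $w^k,v^k\in\mathbb R^D$. Its output and its population error are
$$
\hat x=\sum_{k=1}^K v^k g(\lambda^k),\qquad \lambda^k=\frac{w^k\cdot x}{\sqrt D},\qquad \mathsf{pmse}=\frac1D\,\mathbb E|x-\hat x|^2 .
$$
Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. The activation $g$ is any Lipschitz function, and $g'$ is a bounded Borel function equal to its derivative wherever that exists. We call $g$ *smooth* if it is also $C^2$ with $g''$ bounded. The linear activation and $\operatorname{erf}(\cdot/\sqrt2)$ are smooth, while ReLU is not.

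**Data model.** Inputs are independent draws from $\mathcal N(0,\Omega)$, with $\operatorname{tr}\Omega=O(D)$. The main example is the spiked model $x=Ac+\sqrt\sigma\,\xi$ of RG. There $A\in\mathbb R^{D\times M}$ has entries of order one, $c$ is a centred Gaussian vector of fixed dimension $M$, and $\xi$ is independent standard Gaussian noise.

**Spectrum.** We work in an orthonormal eigenbasis of $\Omega$, with eigenvalues $\rho_\tau$, and put $\tilde\rho_\tau=\rho_\tau/D$. We fix a set of modes with bounded $\rho_\tau$, called the *bulk*, and call the other modes *outliers*. The spiked model has $M$ outliers, and its bulk eigenvalues equal $\sigma$.

**Training.** Each step uses a fresh input. With $\Delta=\hat x-x$, weight decay $\kappa\ge0$, and RG's learning rates $\eta_W=\eta/D$ and $\eta_V=\eta$, the increments are
$$
\mathrm dw^k=-\frac{\eta}{D^{5/2}}\,(v^k\cdot\Delta)\,g'(\lambda^k)\,x-\frac\kappa D w^k,\qquad
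\mathrm dv^k=-\frac\eta D\,g(\lambda^k)\,\Delta-\frac\kappa D v^k. \tag{1}
$$

**A change of units.** Put $y=x/\sqrt D$, $\hat y=\hat x/\sqrt D$ and $u^k=v^k/\sqrt D$. Then $y$ has covariance $\Sigma=\operatorname{diag}(\tilde\rho_\tau)$, and $\lambda^k=w^k\cdot y$. With $\psi^k=u^k\cdot(y-\hat y)$, the updates (1) become
$$
\mathrm dw^k=\frac1D\Big[\eta\,g'(\lambda^k)\,\psi^k\,y-\kappa w^k\Big],\qquad
\mathrm du^k=\frac1D\Big[\eta\,g(\lambda^k)\,(y-\hat y)-\kappa u^k\Big]. \tag{2}
$$
We collect these vectors as the columns of $\theta=(W,U)\in\mathbb R^{D\times2K}$. We write $\theta_\tau=(w_\tau,u_\tau)\in\mathbb R^{2K}$ for the $\tau$th row, viewed as a column vector, and $\theta^\mu$ for the weights after $\mu$ steps.

We assume that, for some constant $b\ge1$,
$$
\operatorname{tr}\Sigma,\quad \max_{\tau\in\text{bulk}}\rho_\tau,\quad |\Sigma^{1/2}W^0|^2,\quad |U^0|^2,\quad |W^0|^2/D\quad\text{are all at most } b. \tag{3}
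$$
The last three conditions say that the initial pre-activations, and the entries of $v^k$ and $w^k$, are at most of order one in mean square. If the initial weights are random, we condition on them. Independent centred entries of bounded variance satisfy these conditions with probability $1-O(1/b)$, by Markov's inequality.

## 3. Results

### 3.1 The dynamical equations are asymptotically exact

The overlaps carried by mode $\tau$ are
$$
m_\tau=\theta_\tau\theta_\tau^\top=\begin{pmatrix}q_\tau&r_\tau^\top\\ r_\tau&t_\tau\end{pmatrix},
$$
and the order parameters are their sums
$$
\begin{pmatrix}Q_1&R_1^\top\\R_1&T_1\end{pmatrix}=\sum_\tau\tilde\rho_\tau m_\tau,\qquad T_0=\sum_\tau t_\tau . \tag{4}
$$
The first matrix is the covariance of the Gaussian local fields $(\lambda,\nu)$, where $\nu^k=u^k\cdot y$. Since $\psi^k=\nu^k-\sum_aT_0^{ka}g(\lambda^a)$, the order parameters determine the symmetric $K\times K$ matrices
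$$
\begin{gathered}
I^{k\ell}=\mathbb E\,g(\lambda^k)g(\lambda^\ell),\qquad J^{k\ell}=\delta^{k\ell}\,\mathbb E\,g'(\lambda^k),\\
H^{k\ell}=T_0^{k\ell}\,\mathbb E\,g'(\lambda^k)g'(\lambda^\ell)-\delta^{k\ell}\,\mathbb E\,g''(\lambda^k)\psi^k .
\end{gathered}\tag{5}
$$
They also determine $\mathsf{pmse}=\operatorname{tr}\Sigma+\operatorname{tr}(T_0I)-2\sum_k\mathbb E\,\nu^kg(\lambda^k)$.

If $g$ is not smooth, the last average in (5) is defined by the following identity, which we prove for smooth $g$ in Appendix A.1:
$$
Q_1^{kk}\;\mathbb E\,g''(\lambda^k)\psi^k=\mathbb E\,g'(\lambda^k)\Big[\lambda^k\psi^k-R_1^{kk}+\sum_aT_0^{ka}Q_1^{ka}g'(\lambda^a)\Big]. \tag{6}
$$
We call order parameters *admissible* if these averages are defined. This means that the covariance in (4) is positive semi-definite and, for non-smooth $g$ only, that every $Q_1^{kk}$ is positive. The formulas of RG divide by $Q_1^{kk}$, so they need this condition too.

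The equations of motion, in the time $s=\mu/D$, are
$$
\dot m_\tau=L_\tau m_\tau+m_\tau L_\tau,\qquad
L_\tau=\eta\begin{pmatrix}-p_\tau H&p_\tau J\\p_\tau J&-I\end{pmatrix}-\kappa\mathbb 1 . \tag{7}
$$
The *full equations* have $p_\tau=\tilde\rho_\tau$ for every mode. The *split equations* have $p_\tau=\tilde\rho_\tau$ for the outliers and $p_\tau=0$ in the bulk. With $\operatorname{sym}B=B+B^\top$, the blocks of (7) are
$$
\begin{aligned}
\dot q_\tau&=\eta p_\tau\operatorname{sym}(Jr_\tau-Hq_\tau)-2\kappa q_\tau,\\
\dot r_\tau&=\eta p_\tau(Jq_\tau+t_\tau J-r_\tau H)-\eta Ir_\tau-2\kappa r_\tau,\\
\dot t_\tau&=\eta\operatorname{sym}(p_\tau Jr_\tau^\top-It_\tau)-2\kappa t_\tau .
\end{aligned}\tag{8}
$$
These are the equations of RG in matrix notation. Appendix C matches the coefficients and lists a few misprints in the original. By a *solution* we mean a $C^1$ path of symmetric matrices $(m_\tau)$ that satisfies (7) and has admissible order parameters.

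**Theorem 1.** *Assume (3), and let the initial order parameters be admissible. The following hold for both the full and the split equations.*

*(i) There is a unique maximal solution $\bar m(s)$, $0\le s<s_*$, starting from the overlaps of $\theta^0$. If $g$ is smooth, then $s_*=\infty$. Otherwise, $s_*$ can be finite only if $\inf_{s<s_*}\min_k\bar Q_1^{kk}(s)=0$.*

*(ii) Let $S<s_*$. If $g$ is not smooth, let $c>0$ be a lower bound for all $\bar Q_1^{kk}$ on $[0,S]$. Define the error after $\mu$ steps by*
$$
\mathcal E^\mu=\big|\mathsf{pmse}^\mu-\overline{\mathsf{pmse}}\big|+\sum_\tau\Big[\big(\tilde\rho_\tau+D^{-1/2}\big)\,|m_\tau^\mu-\bar m_\tau|+|t_\tau^\mu-\bar t_\tau|\Big],
$$
*where barred quantities are evaluated at $s=\mu/D$. Then, for $0<\varepsilon\le1$,*
$$
\mathbb P\Big(\max_{\mu\le SD}\mathcal E^\mu>\varepsilon\Big)\le\frac{C}{D\varepsilon^2}.
$$
*The constant $C$ depends only on $K,g,\eta,\kappa,b,S$ and, for non-smooth $g$, on $c$.*

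By (4), $\mathcal E^\mu$ bounds the errors in $Q_1,R_1,T_1$ and $T_0$. Because the absolute values sit inside the sum, it also bounds the error in every spectral window at once.

#### 3.1.1 Proof: a sketch

In the units (2), each step moves the *entire* weight matrix by a random amount of order $1/D$, because $\mathbb E|y|^2=\operatorname{tr}\Sigma$ is bounded. The fluctuations of $SD$ steps add up to $O(D^{-1/2})$. SGD therefore follows the averaged flow, provided that the drift has a Lipschitz constant independent of $D$.

Gaussian integration by parts supplies this constant, even for ReLU. It also shows that the averaged flow is $\dot\theta_\tau=L_\tau\theta_\tau$. Equation (7) is then the product rule for $\theta_\tau\theta_\tau^\top$. Appendix A gives the complete proof.

#### 3.1.2 Bulk modes and outliers

Let $Q_{\rm bulk},R_{\rm bulk},T_{\rm bulk}$ be the contributions of the bulk to $Q_1,R_1,T_1$. In the split equations, all bulk modes share the same matrix $L_\tau$. Summing (8) gives
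$$
\begin{aligned}
\dot Q_{\rm bulk}&=-2\kappa Q_{\rm bulk},\\
\dot R_{\rm bulk}&=-\eta IR_{\rm bulk}-2\kappa R_{\rm bulk},\\
\dot T_{\rm bulk}&=-\eta\operatorname{sym}(IT_{\rm bulk})-2\kappa T_{\rm bulk},\\
\dot T_0&=\eta\operatorname{sym}\big(J(R_1-R_{\rm bulk})^\top-IT_0\big)-2\kappa T_0 .
\end{aligned}\tag{9}
$$
Together with (8) for the $M$ outliers, this is a closed system whose size does not depend on $D$. We call it the *finite system*.

### 3.2 The bulk keeps ReLU autoencoders away from the singularity

For non-smooth activations, Theorem 1 needs the variances $Q_1^{kk}$ to stay positive. This can be checked at initialisation, because the bulk part of the encoder hardly moves except through weight decay.

**Corollary 2.** *Assume (3), and suppose that $Q_{\rm bulk}^{kk}(0)\ge c_0>0$ for all $k$. For every $S$ and all sufficiently large $D$, both the full and the split equations have $s_*>S$, and Theorem 1 applies with $c=c_0e^{-2\kappa S}/4$.*

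In the spiked model with standard Gaussian initial encoder weights, $Q_{\rm bulk}^{kk}(0)\to\sigma>0$ in probability, so the hypothesis holds with probability tending to one.

### 3.3 The dynamics have a dimension-free limit

Theorem 1 compares SGD with equations started from its own initial overlaps. If those overlaps converge, so does the trajectory.

**Corollary 3.** *Let $D\to\infty$ with $b$ and the number $M$ of outliers fixed. Suppose that $\operatorname{tr}\Sigma$, the outlier values $\tilde\rho_\tau$ and the initial data of the finite system converge. If $g$ is not smooth, suppose also that $\lim Q^{kk}_{\rm bulk}(0)>0$ for all $k$.*

*Then the finite system has a unique solution with the limiting data. Its variables and its $\mathsf{pmse}$ are the limits in probability of those of SGD, uniformly on bounded time intervals.*

In this limit $R_{\rm bulk}=T_{\rm bulk}=0$, so it makes no difference whether $R_{\rm bulk}$ is subtracted in the equation for $T_0$. Both corollaries are proved in Appendix B.

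## 4. Scope of the result and relation to other approaches

**Relation to order-parameter arguments.** RG compute the increment of each overlap, discard second-order terms, and evaluate the averages by an expansion for weakly correlated variables. Here no increment of an overlap is computed, and the averages are exact at finite $D$. This also explains why their formulas are correct for the outliers, whose correlation with the local fields need not be weak.

To apply the theorem of Ben Arous et al. (2022), one would have to choose a finite family of statistics, verify moment conditions up to order eight, and show that the limiting drift is locally Lipschitz in those statistics. The losses of Collins-Woodfin et al. (2023) depend on the weights only through projections and a ridge term, whereas the autoencoder loss also involves $T_0$. Our proof needs one second-moment bound for one martingale, and only continuity of the coefficients in the order parameters. It uses no tightness argument, resolvent or limiting spectral density.

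**What is not claimed.** We prove the exactness statement of RG's Section 3.1 and Appendix B, which concerns Gaussian inputs, the updates (1), and $D\to\infty$ at fixed $s$. We do not address their long-time exponents, their variants of the architecture and learning rule, or the agreement they observed on CIFAR10.

## Appendix A. Proof of Theorem 1

Let $P$ be the identity for the full equations, and the projection onto the outliers for the split equations. In both cases $P\Sigma=\operatorname{diag}(p_\tau)$. Let $G_P(\theta,y)\in\mathbb R^{D\times 2K}$ have encoder and decoder columns
$$
\eta\,g'(\lambda^k)\,\psi^k\,Py\qquad\text{and}\qquad\eta\,g(\lambda^k)\,(Py-\hat y).
$$
Put $F_P(\theta)=\mathbb E\,G_P(\theta,y)$ and $f(\theta)=F_P(\theta)-\kappa\theta$. We drop the subscript when $P=\mathbb 1$, so that (2) reads
$$
\theta^{\mu+1}=\theta^\mu+\tfrac1D\big[G(\theta^\mu,y^\mu)-\kappa\theta^\mu\big].
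$$
We measure the size of the weights by $n(\theta)^2=|\Sigma^{1/2}W|^2+|U|^2=\operatorname{tr}Q_1+\operatorname{tr}T_0$, since $|W|$ itself may be of order $\sqrt D$. Constants $C$ may change from line to line and never depend on $D$.

### A.1 Gaussian averages

**Lemma.**

*(a) The matrices $L_\tau$ are continuous functions of the admissible order parameters. For admissible $\theta$, the $\tau$th row of $f(\theta)$ is $L_\tau\theta_\tau$.*

*(b) If $n(\theta)\le R$, then $\mathbb E|G_P|^2\le C$ and $|F-F_P|\le CD^{-1/2}$.*

*(c) The maps $f$ and $\mathsf{pmse}$ are $C$-Lipschitz along every segment on which $n\le R$ and, for non-smooth $g$, all $Q_1^{kk}\ge c$.*

*The constants depend on $K,g,\eta,\kappa,b,R$. Only the one in (c) depends on $c$.*

*Proof.* **Part (b).** Put $X=1+|y|+|\lambda|$. Every centred Gaussian vector satisfies $\mathbb E|z|^4\le3(\mathbb E|z|^2)^2$, so $\mathbb EX^4\le C$. Since $g$ is Lipschitz and $|U|\le R$,
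$$
|g(\lambda^k)|+|\hat y|+|\psi^k|\le CX. \tag{A.1}
$$
Hence $|G_P|\le CX^2$, which gives the first bound.

Each column of $F-F_P$ has the form $\mathbb E[h\,(\mathbb 1-P)y]$ for a scalar $h$ with $|h|\le CX$. For a unit vector $a$, the variance of $a\cdot(\mathbb 1-P)y$ is at most $b/D$. Cauchy–Schwarz gives the second bound.

**Part (a) for smooth $g$.** Let $\Psi$ be a $C^1$ function of $y$ with polynomially bounded gradient. Integrating by parts in each coordinate gives Stein's (1981) identity $\mathbb E[y\Psi]=\Sigma\,\mathbb E\nabla\Psi$. Since $\nabla\psi^k=u^k-\sum_aT_0^{ka}g'(\lambda^a)w^a$, we obtain
$$
\mathbb E\big[y\,g'(\lambda^k)\psi^k\big]=\Sigma\Big(J^{kk}u^k-\sum_aH^{ka}w^a\Big),\qquad
\mathbb E\big[y\,g(\lambda^k)\big]=J^{kk}\,\Sigma w^k .
$$
Together with $\mathbb E[\hat y\,g(\lambda^k)]=\sum_aI^{ka}u^a$, this is the formula for $f$. For continuity, write $(\lambda,\nu)$ as the square root of its covariance applied to a standard Gaussian vector, and use dominated convergence.

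Now apply Stein's identity to $g'(\lambda^k)\Psi$ and take the scalar product with $w^k$. With $\partial_k=\Sigma w^k\cdot\nabla$, this gives
$$
Q_1^{kk}\;\mathbb E\,g''(\lambda^k)\Psi=\mathbb E\,g'(\lambda^k)\big[\lambda^k\Psi-\partial_k\Psi\big]. \tag{A.2}
$$
The case $\Psi=\psi^k$ is (6), because $\partial_k\psi^k=R_1^{kk}-\sum_aT_0^{ka}Q_1^{ka}g'(\lambda^a)$.

**Part (c) for smooth $g$.** Differentiate with respect to $\theta$ in a unit direction, whose encoder columns we call $\omega^k$. The derivatives of $\lambda^k$, $g(\lambda^k)$, $\hat y$ and $\psi^k$ are at most $CX$ in norm. So the derivative of $|y-\hat y|^2$ is at most $CX^2$. The same bound holds for every term in the derivative of $G_P$, except
$$
\eta\,g''(\lambda^k)\,(\omega^k\cdot y)\,\psi^k\,Py .
$$
All terms are locally dominated by polynomials in $|y|$, so we may differentiate under the expectation.

Along a unit vector $a$, the mean of the exceptional term is $\eta\,\mathbb E\,g''(\lambda^k)\Psi$, where $\Psi=(\omega^k\cdot y)(a\cdot Py)\psi^k$. We have $|\Psi|\le CX^3$. We also have $|\partial_k\Psi|\le CX^2$, because $|\Sigma w^k|\le\sqrt b\,R$ and $|\partial_k\psi^k|\le C$. Estimating either directly or through (A.2),
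$$
\big|\mathbb E\,g''(\lambda^k)\Psi\big|\le C\min\big(\|g''\|_\infty,\;1/Q_1^{kk}\big). \tag{A.3}
$$
This proves (c). Every $C$ in this calculation depends on $g$ only through upper bounds on $|g(0)|$ and $\|g'\|_\infty$.

**Parts (a) and (c) for non-smooth $g$.** Mollification gives smooth functions $g_j$ with $g_j\to g$ uniformly, $|g_j'|\le\|g'\|_\infty$, and $g_j'\to g'$ almost everywhere. Centred Gaussian densities with variance in a compact subset of $(0,\infty)$ have a common integrable majorant. Hence $\mathbb E|g_j'(\lambda^k)-g'(\lambda^k)|^2\to0$, locally uniformly in $Q_1^{kk}>0$.

By Cauchy–Schwarz and (6), the maps $f$, $\mathsf{pmse}$ and $L_\tau$ built from $g_j$ converge to those built from $g$, locally uniformly on the admissible set. So (a) passes to the limit. So does (c), because the second bound in (A.3) is uniform in $j$. ∎

### A.2 The averaged flow solves the equations

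**Existence.** The admissible weights form an open set, on which $f$ is locally Lipschitz. The equation $\dot\theta=f(\theta)$ with initial value $\theta^0$ therefore has a unique maximal solution $\bar\theta$, on some interval $[0,s_*)$.

Fix any finite $S$, and consider times $s\le S$ in this interval. Along the flow,
$$
\frac{\mathrm d}{\mathrm ds}|U|^2\le2\eta\,\mathbb E\big[\hat y\cdot(Py-\hat y)\big]\le\frac\eta2\,\mathbb E|Py|^2\le\frac{\eta b}2 .
$$
So $|U|\le C$, which is all that (A.1) requires. By Cauchy–Schwarz, $|\dot W+\kappa W|\le C\,\mathbb E[X|y|]\le C(1+|\Sigma^{1/2}W|)$, and hence
$$
\frac{\mathrm d}{\mathrm ds}|\Sigma^{1/2}W|^2\le C\big(1+|\Sigma^{1/2}W|^2\big).
$$
Grönwall's inequality bounds $n(\bar\theta)$, and part (b) of the lemma then bounds $F_P(\bar\theta)$. Using (3), we conclude that
$$
n(\bar\theta)\le C,\qquad|\bar\theta(s)-e^{-\kappa s}\theta^0|\le C,\qquad|\bar\theta|+|\dot{\bar\theta}|\le C\sqrt D, \tag{A.4}
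$$
with constants independent of $c$. The flow can therefore end in finite time only by approaching the boundary of the admissible set. By part (a) and the symmetry of $L_\tau$, the matrices $\bar m_\tau=\bar\theta_\tau\bar\theta_\tau^\top$ solve (7).

**Uniqueness.** We pass from Gram matrices back to their factors, a correspondence familiar from matrix factorisation (Gunasekar et al., 2017). Take any solution $m$ of (7) with the given initial value. It defines continuous matrices $L_\tau(s)$. Solve the *linear* equations $\dot\theta_\tau=L_\tau(s)\theta_\tau$ starting from $\theta^0$.

The matrices $\theta_\tau\theta_\tau^\top$ and $m_\tau$ solve the same linear initial value problem, so they are equal. Thus $\theta$ has the same order parameters as $m$, and part (a) gives $\dot\theta=f(\theta)$. Hence $\theta=\bar\theta$ and $m=\bar m$. This proves (i).

### A.3 SGD follows the averaged flow

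Let $\delta=1$ if $g$ is smooth, and $\delta=\min(1,\frac12\sqrt{c/b})$ otherwise. The operator norm of $\Sigma^{1/2}$ is at most $\sqrt b$. On the ball of radius $\delta$ around any $\bar\theta(s)$ with $s\le S$, we therefore have $n\le C$ and, in the non-smooth case, $Q_1^{kk}\ge c/4$. So the lemma holds on all these balls with a common constant.

By (A.4), the flow moves by at most $CD^{-1/2}$ in time $1/D$. We may assume that this is less than $\delta$, since for bounded $D$ the claim follows by enlarging $C$.

Put $e^\mu=\theta^\mu-\bar\theta(\mu/D)$. Let $N$ be the first step with $|e^\mu|>\delta$, or $\lfloor SD\rfloor$ if that comes earlier. For $\mu<N$,
$$
e^{\mu+1}-e^\mu=\frac{G(\theta^\mu,y^\mu)-F(\theta^\mu)}D+\frac{F(\theta^\mu)-F_P(\theta^\mu)}D+\int_{\mu/D}^{(\mu+1)/D}\!\big[f(\theta^\mu)-f(\bar\theta(s))\big]\,\mathrm ds .
$$
By parts (b) and (c), the last two terms together have norm at most $\frac CD(|e^\mu|+D^{-1/2})$.

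Since each input is fresh, the first terms, summed and stopped at $N$, form a martingale $Z^\mu$. It has at most $SD$ orthogonal increments, each of mean square at most $C/D^2$. Doob's $L^2$ inequality gives
$$
\mathbb E\max_\mu|Z^\mu|^2\le4\,\mathbb E\big|Z^{\lfloor SD\rfloor}\big|^2\le C/D .
$$
Summing the increments of $e$, we find for $\mu\le N$ that
$$
|e^\mu|\le\max_j|Z^j|+CD^{-1/2}+\frac CD\sum_{j<\mu}|e^j| .
$$
The discrete Grönwall inequality now yields $\mathbb E\max_{\mu\le N}|e^\mu|^2\le C/D$. If $|e^\mu|$ exceeds a level $\varepsilon'\le\delta$ by step $SD$, it does so by step $N$. Hence, by Markov's inequality,
$$
\mathbb P\Big(\max_{\mu\le SD}|e^\mu|>\varepsilon'\Big)\le\frac C{D\varepsilon'^2}\qquad(0<\varepsilon'\le\delta). \tag{A.5}
$$

It remains to pass from weights to overlaps. Suppose that $|e^\mu|\le\delta$. We have
$$
|m_\tau^\mu-\bar m_\tau|\le|e^\mu_\tau|\,\big(|\theta^\mu_\tau|+|\bar\theta_\tau|\big),\qquad
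|t_\tau^\mu-\bar t_\tau|\le|e^\mu_\tau|\,\big(|u^\mu_\tau|+|\bar u_\tau|\big).
$$
Both weight matrices satisfy $|\Sigma^{1/2}\theta|\le C$, $|\theta|\le C\sqrt D$ and $|U|\le C$. Summing over $\tau$ by Cauchy–Schwarz, and using part (c) for the $\mathsf{pmse}$, gives $\mathcal E^\mu\le C_1|e^\mu|$ for a constant $C_1\ge1$. Taking $\varepsilon'=\delta\varepsilon/C_1$ in (A.5) proves (ii). ∎

## Appendix B. Proofs of the corollaries

**Corollary 2.** In the bulk, $\tilde\rho_\tau\le b/D$. The middle bound of (A.4) and the triangle inequality give
$$
\bar Q_1^{kk}(s)^{1/2}\ge\bar Q_{\rm bulk}^{kk}(s)^{1/2}\ge e^{-\kappa S}\sqrt{c_0}-C\sqrt{b/D}\qquad(s\le S,\ s<s_*).
$$
For large $D$, this is at least $\frac12e^{-\kappa S}\sqrt{c_0}$. Theorem 1(i) then gives $s_*>S$. ∎

**Corollary 3.** By Theorem 1 and Corollary 2, it suffices to prove convergence of the deterministic solutions. By (A.4) and Corollary 2, their variables stay on $[0,S]$ in a fixed compact set of admissible values. There the right-hand side of the finite system is continuous, jointly in the variables and the $\tilde\rho_\tau$. By Arzelà–Ascoli, every subsequence has a further subsequence converging uniformly to a solution with the limiting data.

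It remains to show that this solution is unique. By (3), $R_{\rm bulk}(0)=O(D^{-1/2})$ and $T_{\rm bulk}(0)=O(D^{-1})$, so both vanish in the limit. Each limiting outlier matrix $m_\tau(0)$ is positive semi-definite of rank at most one. The limiting data are therefore the overlaps of a weight matrix with $M+2K$ modes:

- $M$ outliers, whose rows factor the matrices $m_\tau(0)$;
- $K$ bulk modes with $\tilde\rho_\tau=1$, encoder block $Q_{\rm bulk}^{1/2}$ and zero decoder block;
- $K$ bulk modes with $\tilde\rho_\tau=0$, zero encoder block and decoder block $(T_0-\sum_{\text{outliers}}t_\tau)^{1/2}$.

Given a solution of the finite system, evolve these rows by the linear equations $\dot\theta_\tau=L_\tau(s)\theta_\tau$. As in Appendix A.2, their overlaps reproduce the solution, so $\dot\theta=f(\theta)$. Parts (a) and (c) of the lemma do not use the smallness of the bulk eigenvalues, so this flow is unique. ∎

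## Appendix C. Identification with the equations of Refinetti and Goldt

**Densities.** The densities $q(\rho,s)$, $r(\rho,s)$ and $t(\rho,s)$ of RG are the sums of $q_\tau$, $r_\tau$ and $t_\tau$ over the window $\rho_\tau\in[\rho,\rho+\epsilon_\rho)$, divided by $D\epsilon_\rho$. Given the order parameters, (8) is linear and depends on the mode only through its eigenvalue. It therefore holds for the densities once the window isolates one eigenvalue. Their spectral integrals stand for the sums (4).

**Coefficients.** Consider the two cases
$$
(z,h)=\big(\nu^k,\;g'(\lambda^k)\nu^k\big)\qquad\text{and}\qquad(z,h)=\big(\lambda^a,\;g'(\lambda^k)g(\lambda^a)\big),\quad a\ne k,
$$
and write $z=\zeta\cdot y$. The proof of part (a) of the lemma gives, term by term, $\mathbb E[yh]=\Sigma(\alpha w^k+\beta\zeta)$. Here $\alpha$ and $\beta$ are the mean derivatives of $h$ in $\lambda^k$ and $z$. Taking scalar products with $w^k$ and $\zeta$ gives two linear equations, whose solution is
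$$
\alpha=\frac{\mathbb E[z^2]\,\mathbb E[\lambda^kh]-\mathbb E[\lambda^kz]\,\mathbb E[zh]}{Q_1^{kk}\,\mathbb E[z^2]-\mathbb E[\lambda^kz]^2},\qquad
\beta=\frac{Q_1^{kk}\,\mathbb E[zh]-\mathbb E[\lambda^kz]\,\mathbb E[\lambda^kh]}{Q_1^{kk}\,\mathbb E[z^2]-\mathbb E[\lambda^kz]^2}.
$$
If $h$ depends on $\lambda^k$ alone, the same argument gives the single coefficient $\mathbb E[\lambda^kh]/Q_1^{kk}$. In particular, $J^{kk}=\mathbb E[\lambda^kg(\lambda^k)]/Q_1^{kk}$.

These are the coefficients in RG's averages $\mathcal A$, $\mathcal B$ and $\mathcal C$. Labelling the two cases by $\nu$ and $a$, we have
$$
(Ju_\tau-Hw_\tau)^k=\alpha_\nu w_\tau^k+\beta_\nu u_\tau^k-\sum_{a\ne k}T_0^{ka}\big(\alpha_aw_\tau^k+\beta_aw_\tau^a\big)-T_0^{kk}\,\frac{\mathbb E[\lambda^kg'(\lambda^k)g(\lambda^k)]}{Q_1^{kk}}\,w_\tau^k .
$$
Multiplying by $w_\tau^\ell$ gives the bracket in their equation for $q$. Multiplying by $u_\tau^\ell$ gives the first bracket in their equation for $r$. The remaining terms involve only $I$ and $J$ and can be read off from (8). Summing the last line of the full equations over $\tau$ gives their equation for $T_0$, since $J^{kk}R_1^{\ell k}=\mathbb E\,\nu^\ell g(\lambda^k)$.

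The two systems thus agree wherever RG's denominators are non-zero. The form (7) remains valid when the $2\times2$ determinants vanish, as they do for weights aligned with a principal component.

**Misprints.** The comparison uses the following corrections to the printed equations, all of which are forced by the updates (1).

- In the equation for $T_0$, the term $\mathbb E\,\nu^\ell g(\lambda^k)$ enters with coefficient $+\eta$.
- Wherever the equation for $t$ has $\sum_at^{\ell k}$, it should have $\sum_at^{\ell a}$, as in their full appendix equation.
- The right-hand side of the final equation for $r$ is the derivative of $r^{\ell k}$, and the unindexed $q$ in it is $q^{\ell k}$.
- In the appendix bulk equations for $r$ and $R$, the index pair $ak$ should be $a\ell$, as in their main text.
- Weight decay acts on the overlaps at rate $2\kappa$, because they are quadratic in the weights.
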